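# A Sharp Threshold for the Convergence of Incumbents in Regularized Stochastic Decomposition

Claude

*Autonomous unpublished manuscript*

Sen and Liu (2016) stated that the incumbents of regularized Stochastic Decomposition (SD) converge to one optimal solution with probability one, even when there are many. We show that this can fail when the proximal parameter is bounded, and we find a sharp condition that restores it. We study two-stage stochastic linear programs with bounded data and nonnegative, fixed, relatively complete recourse. The proximal parameter stays in a compact interval of positive numbers and is lowered only when the incumbent changes. We modify SD in two ways: the lower bound zero is available when minorants are formed, and the incumbent may change at iteration $k$ only if the predicted decrease is at least $\tau_k$. For thresholds with $\tau_k\to0$ and $k\tau_k$ nondecreasing, the incumbents converge almost surely on every instance if and only if $k\tau_k/\log\log k\to\infty$. In that case the limit is optimal and the entire path of incumbents has finite length, without any uniqueness or growth assumption. It follows that the compromise and average decisions of replicated runs converge to a common optimal solution.

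*Key words:* Stochastic Linear Programming, Stochastic Decomposition, Law of the Iterated Logarithm, Compromise Decisions

## 1. Introduction

When a stochastic program has many optimal decisions, a sampling-based algorithm may estimate the optimal value accurately and still keep changing its recommendation. This paper determines when regularized Stochastic Decomposition (SD) settles on one decision. The model is

$$\min_{x\in X}\ f(x)=c^\top x+E[h(x,\tilde\omega)],\tag{1}$$

where $X\subset\mathbb R^{n_1}$ is a polyhedron and

$$h(x,\omega)=\min\{d^\top y:\ Dy=\xi(\omega)-C(\omega)x,\ y\ge0\}.\tag{2}$$

We denote the optimal value by $f^*$ and the solution set by $X^*$.

SD was introduced by Higle and Sen (1991). For its regularized version, Higle and Sen (1994) proved that the accumulation points of a certain subsequence of incumbents are optimal with probability one. Sen et al. (2009) studied when the method generates a unique solution. Theorem 1 of Sen and Liu (2016) asserts that the whole sequence converges to an optimal solution whenever the proximal parameter is at least one, whether or not $X^*$ is a singleton. More recently, Liu and Sen (2020) obtained rates for quadratic programs from a contraction property, and Diao and Sen (2024) bounded the distance from compromise decisions to the set of near-optimal solutions. These results do not select a point from a larger solution set. Stochastic approximation does so by using square-summable step sizes (e.g., Asi and Duchi 2019), whereas SD reuses its sample and is typically run with step sizes that do not vanish.

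The assertion of Sen and Liu is not correct as stated, and section 2 gives a one-dimensional counterexample. In section 3 we add a threshold $\tau_k$ to the incumbent test, with $\tau_k=0$ giving the usual test. Under the assumptions stated there, convergence on every instance requires the threshold to dominate $(\log\log k)/k$, and this is also enough. Above that level we prove more than was originally asserted: the sum of all distances traveled by the incumbent is finite. We also bound the remaining length of the path in terms of the current error.

Finite length for convex gradient flows goes back to Manselli and Pucci (1991). Their mean-width argument was extended to self-contracted sequences, including exact proximal iterates, by Daniilidis et al. (2015). Böhm and Daniilidis (2020) and Gupta et al. (2021) treat proximal-gradient and gradient iterates. Daniilidis et al. (2019) relax self-contraction, and show that a fixed angular error can lead to infinite length. We borrow the mean-width potential and a cone argument from this work. Its theorems do not apply directly, because SD steps carry both sampling error and model error. The idea of comparing predicted progress with sampling error is familiar from adaptive sampling (Byrd et al. 2012), and our treatment of rejected candidates adapts the null-step analysis of bundle methods (Du and Ruszczyński 2017, Díaz and Grimmer 2023).

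The paper is organized around three questions.

1. Do the incumbents of regularized SD converge when the solution is not unique?
2. How large must a predicted decrease be before the algorithm acts on it?
3. How far can the incumbent still travel, and what follows for replicated runs?

## 2. Motivation: A Median Problem

Fix $\sigma>0$, let $\tilde\omega=\pm2$ with equal probability, and consider

$$X=[-1,1],\qquad c=0,\qquad h(x,\omega)=\min\{\sigma(y_1+y_2):y_1-y_2=\omega-x,\ y\ge0\}.\tag{3}$$

On $X$ we have $h(x,\omega)=\sigma(2-x\operatorname{sign}\omega)$. Hence $f\equiv2\sigma$, and every feasible point is optimal.

Let $S_k=\sum_{i\le k}\operatorname{sign}\omega^i$. For outcome $\omega^i$, the unique optimal shadow price is $\sigma\operatorname{sign}\omega^i$ at every $x\in X$, and SD records it at iteration $i$. Each new minorant therefore equals the sample average function, and the older minorants lie below it on $X$. Thus the approximation used by SD is $f_k(x)=\sigma(2-xS_k/k)$ on $X$. With incumbent $\hat x^{k-1}$ and proximal parameter $\rho_k$, the candidate for $k\ge2$ is

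$$x^k=\operatorname{Proj}_X(\hat x^{k-1}+t_k),\qquad t_k=\frac{\sigma S_{k-1}}{(k-1)\rho_k}.\tag{4}$$

The steps tend to zero, but they keep the same direction for long stretches. Theorem 2 below shows that, with the usual test and bounded $\rho_k$, the incumbent travels back and forth across $X$ forever.

The example also locates the gap in the proof of Sen and Liu (2016). That proof shows that the average squared step vanishes. After its equation (26), it assumes that recurring crossovers between a convergent subsequence and the other incumbents have positive asymptotic frequency. Infinitely many crossovers can, however, occur with frequency zero.

## 3. Algorithmic Concepts and Convergence

**Assumptions.** We work with the assumptions of Sen and Liu (2016), in the following form.

1. The set $X$ is nonempty and compact, and $\xi(\omega)$ and $C(\omega)$ are bounded.
2. The value $h(x,\omega)$ is finite for all $x\in X$ and all $\omega$.
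3. The matrix $D$ and the vector $d$ are deterministic.
4. We have $h(x,\omega)\ge0$ for all $x\in X$ and all $\omega$.

As usual, the solver for (2) returns a basic optimal dual solution. Let $\Pi$ be the finite set of basic dual feasible solutions, together with the zero vector.

### 3.1. SD with a Threshold

Fix $r\in(0,1)$, bounds $0<\rho_-\le\rho_+<\infty$, and thresholds $\tau_k\ge0$. The approximation at iteration $k$ is $f_k(x)=c^\top x+\max_{j\in J_k}h_{j,k}(x)$, where each $h_{j,k}$ is affine. Start with $\hat x^0\in X$, $\rho_1\in[\rho_-,\rho_+]$, $V_0=\{0\}$ and the single minorant $0$. Iteration $k\ge1$ consists of the following steps.

1. Compute the candidate and its predicted decrease,
$$x^k=\operatorname*{argmin}_{x\in X}\Big\{f_{k-1}(x)+\frac{\rho_k}{2}\|x-\hat x^{k-1}\|^2\Big\},\qquad \delta_k=f_{k-1}(\hat x^{k-1})-f_{k-1}(x^k).\tag{5}$$
2. Draw $\omega^k$ independently of the past. Solve (2) at $(x^k,\omega^k)$ and add its shadow price $\pi_k$ to $V_{k-1}$ to obtain $V_k$.
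3. For each $u\in\{x^k,\hat x^{k-1}\}$, form the minorant
$$x\mapsto\frac1k\sum_{i=1}^k\pi_{i,k}^\top[\xi(\omega^i)-C(\omega^i)x],\qquad \pi_{i,k}\in\operatorname*{argmax}_{\pi\in V_k}\pi^\top[\xi(\omega^i)-C(\omega^i)u].\tag{6}$$
4. Keep every old minorant with a positive multiplier in (5), and optionally others. Multiply those kept by $(k-1)/k$. Together with the two new minorants, they define $f_k$.
5. Set $\hat x^k=x^k$ if
$$f_k(x^k)<f_k(\hat x^{k-1})-r\delta_k\qquad\text{and}\qquad\delta_k\ge\tau_k.\tag{7}$$
Otherwise set $\hat x^k=\hat x^{k-1}$.
6. Choose $\rho_{k+1}\in[\rho_-,\rho_+]$ by any measurable rule based on the past, subject to $\rho_{k+1}\ge\rho_k$ if the incumbent did not change.

**Remark 1.** There are two departures from the algorithm of Sen and Liu (2016). The main one is the second inequality in (7). The other is the choice $V_0=\{0\}$, which lets (6) use the lower bound of Assumption 4. Neither requires an additional linear or quadratic program, and $n_1+3$ minorants still suffice. Step 6 permits a constant parameter as well as adaptive rules. Some restriction on the growth of $\rho_k$ is unavoidable, since the step lengths are $O(1/\rho_k)$.

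The analysis rests on two propositions. For nonempty $U\subseteq\Pi$, let

$$h^U(x,\omega)=\max_{\pi\in U}\pi^\top[\xi(\omega)-C(\omega)x],$$

$$f^U(x)=c^\top x+E[h^U(x,\tilde\omega)],\qquad F^U_k(x)=c^\top x+\frac1k\sum_{i\le k}h^U(x,\omega^i).$$

The first proposition is an application of standard empirical process bounds.

**Proposition 1.** Under Assumptions 1–4, the following holds with probability one for every nonempty $U\subseteq\Pi$. The function $F^U_k-f^U$ tends to zero uniformly on $X$, and its Lipschitz constant on $X$ is $O(\sqrt{(\log\log k)/k})$.

*Proof.* See Appendix A.

The second proposition is deterministic. In (8) below, the term $a_i^2$ will absorb the model error, and the last term will absorb the sampling error.

**Proposition 2.** For each $n\ge1$ and $\gamma\in(0,1]$ there are constants $B\ge1$ and $0<\lambda\le\min\{\gamma,1/(4B)\}$ with the following property. Let $T\ge1$, $z_0,\dots,z_T\in\mathbb R^n$ and $a_0,\dots,a_{T-1}>0$. Suppose that $\|z_{i+1}-z_i\|\le a_i$ and

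$$(z_{i+1}-z_i)^\top(z_l-z_{i+1})\ \ge\ \gamma\sum_{m=i}^{l-1}a_m^2-a_i^2-\lambda a_i\|z_l-z_i\|\tag{8}$$

for all $0\le i<l\le T$. Then $\sum_{m<T}a_m\le B(a_0+\|z_T-z_0\|)$.

*Proof.* See Appendix A.

We can now state the main result.

**Theorem 1.** Let Assumptions 1–4 hold, and run steps 1–6 with

$$\tau_k\to0\qquad\text{and}\qquad\frac{k\tau_k}{\log\log k}\to\infty.\tag{9}$$

Then the following hold with probability one.

(a) $\sum_k\|\hat x^k-\hat x^{k-1}\|<\infty$, and both $\hat x^k$ and $x^k$ converge to the same point $x^\infty\in X^*$.

(b) For all sufficiently large $k$,

$$\|\hat x^k-x^\infty\|\le\sum_{j>k}\|\hat x^j-\hat x^{j-1}\|\le\Gamma\left[\operatorname{dist}(\hat x^k,X^*)+\sqrt{\frac{f(\hat x^k)-f^*}{\rho_-}}\,\right],\tag{10}$$

where $\Gamma$ depends only on $n_1$, $r$ and $\rho_+/\rho_-$.

(c) $\delta_k\to0$, $f_k(\hat x^k)\to f^*$, and $\min_Xf_k\to f^*$.

*Proof.* See Appendix A.

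The order of the threshold in (9) cannot be lowered.

**Theorem 2.** Suppose that $k\tau_k$ is nondecreasing and $\liminf_k k\tau_k/\log\log k<\alpha<\infty$. Run steps 1–6 on instance (3) with $\sigma^2\ge32\alpha\rho_+$. With probability one, every point of $[-1,1]$ is an accumulation point of $\{\hat x^k\}$. The same is true if $V_0=\emptyset$. In particular, for $\tau_k\equiv0$ the conclusion holds for every $\sigma>0$.

*Proof.* See Appendix A.

Together, the two theorems give the following characterization.

**Corollary 1.** Suppose that $\tau_k\to0$ and $k\tau_k$ is nondecreasing. For steps 1–6, the following are equivalent, where "every instance" means every instance satisfying Assumptions 1–4.

(i) $k\tau_k/\log\log k\to\infty$.

(ii) On every instance, the incumbents converge with probability one.

(iii) On every instance, with probability one, the path of incumbents has finite length and its limit is optimal.

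**Remark 2.** The choice $\tau_k=(\log k)/k$ works on every instance, while no constant multiple of $(\log\log k)/k$ does. The threshold intervenes only when little is left to gain in the current approximation. Indeed, if $\delta_k<\tau_k$, then (18) in Appendix A gives

$$f_{k-1}(\hat x^{k-1})-\min_Xf_{k-1}\le\tau_k+\sqrt{\rho_+\tau_k}\,\operatorname{diam}X.$$

The constant $\Gamma$ obtained in our proof grows rapidly with $n_1$. The iteration from which (10) holds is random and depends on the instance.

### 3.2. Compromise Decisions

Consider a fixed number $M$ of replications. For a tolerance $\epsilon$, replication $m$ is paused at iteration $K_m(\epsilon)$, and it is resumed when the tolerance is tightened. Let $\mathbf x^m(\epsilon)$ and $f^m_\epsilon$ be its incumbent and its approximation at that iteration. Write $\bar{\mathbf x}(\epsilon)$, $\bar F_\epsilon$ and $\bar\rho$ for the averages of the $M$ incumbents, approximations and proximal parameters. The compromise decision of Sen and Liu (2016) is

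$$\mathbf x^c(\epsilon)=\operatorname*{argmin}_{x\in X}\Big\{\bar F_\epsilon(x)+\frac{\bar\rho}{2}\|x-\bar{\mathbf x}(\epsilon)\|^2\Big\}.\tag{11}$$

Their consistency result (their Theorem 3) assumes that these decisions have limits, and that the limiting compromise and average decisions coincide. With a threshold, both assumptions become conclusions.

**Theorem 3.** Let each replication satisfy the hypotheses of Theorem 1, and suppose that $K_m(\epsilon)\to\infty$ almost surely as $\epsilon\to0$. With probability one, each $\mathbf x^m(\epsilon)$ converges to an optimal solution, $\mathbf x^c(\epsilon)$ and $\bar{\mathbf x}(\epsilon)$ converge to a common optimal solution, and $\bar F_\epsilon(\mathbf x^c(\epsilon))\to f^*$.

*Proof.* See Appendix A.

## 4. Conclusions

We return to the questions of section 1, under the assumptions of section 3.

1. *Convergence without uniqueness.* With the usual test and a bounded proximal parameter, the incumbents need not converge. This happens even for a one-dimensional model with simple recourse.
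2. *Size of the threshold.* Among vanishing thresholds with $k\tau_k$ nondecreasing, those that dominate $(\log\log k)/k$ are exactly the ones that give convergence on every instance.
3. *Remaining travel.* For these thresholds the path has finite length, and (10) eventually bounds what remains of it. The stopping test that compares the compromise and average decisions is eventually passed at any fixed positive tolerance.

The results are asymptotic. We do not derive a rate in $k$, and we make no claim about the finite-sample variance of compromise decisions.

## Appendix A: Proofs

Throughout, $L>0$ and $H$ are constants such that

$$\|c\|+\|C(\omega)^\top\pi\|\le L,\qquad|\pi^\top[\xi(\omega)-C(\omega)x]|\le H$$

for all $\pi\in\Pi$, $x\in X$ and $\omega$. Then each $f_k$ is $L$-Lipschitz, and $|h_{j,k}|\le H$ on $X$.

### Proof of Proposition 1

Since $\Pi$ is finite, it suffices to treat one set $U$. Order its elements, and let $g(u,\omega)=-C(\omega)^\top\pi$, where $\pi$ is the first maximizer in the definition of $h^U(u,\omega)$. This is a subgradient, so

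$$h^U(y,\omega)-h^U(x,\omega)=\int_0^1g(x+t(y-x),\omega)^\top(y-x)\,dt.$$

Hence the Lipschitz constant $G_k$ of $k(F^U_k-f^U)$ on $X$ satisfies

$$G_k\le\sup_{u\in X}\Big\|\sum_{i\le k}\big(g(u,\omega^i)-E[g(u,\tilde\omega)]\big)\Big\|.$$

The set of outcomes for which a given $\pi$ is the first maximizer at $u$ is an intersection of at most $|U|$ half-spaces in the variables $(\xi,C)$. As $u$ varies, these sets form a Vapnik–Chervonenkis (VC) class. Each coordinate of $g(u,\cdot)$ is a sum of $|U|$ terms, each of which is a fixed bounded function times the indicator of such a set.

For a uniformly bounded VC-subgraph class, the expected supremum of the centered sum of $k$ independent terms is $O(\sqrt k)$ (van der Vaart and Wellner 1996, Lemma 2.6.18 and Theorems 2.6.7 and 2.14.1). Therefore $E[G_k]\le c_1\sqrt k$ for a constant $c_1$.

By continuity, $G_k$ is a supremum of countably many absolute values of martingales, so it is a submartingale. Changing one outcome changes it by at most $2L$. The bounded differences inequality (McDiarmid 1989) gives $E[e^{\theta(G_K-E[G_K])}]\le e^{\theta^2KL^2/2}$ for $\theta>0$. Doob's inequality then gives

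$$P\Big(\max_{k\le K}G_k\ge c_1\sqrt K+t\Big)\le e^{-t^2/(2KL^2)}.$$

For $K=2^j$ and $t=2L\sqrt{K\log j}$, the right side is $j^{-2}$. By the Borel–Cantelli lemma, $G_k=O(\sqrt{k\log\log k})$ almost surely. Uniform convergence follows from this bound and the strong law of large numbers at one point of $X$. ∎

### Proof of Proposition 2

For $i<l$, write

$$s_i=z_{i+1}-z_i,\qquad\Lambda(i,l)=\sum_{m=i}^{l-1}a_m,\qquad R(i,l)=a_i+\|z_l-z_i\|.$$

Let $c_n$ be the constant in Step 4 below, which depends only on $n$. Define

$$\kappa=\sqrt{18/\gamma^3},\qquad\eta=\frac1{8(n+1)},\qquad P=\Big\lceil\frac{4(1+2\kappa)}\gamma\Big\rceil,$$

$$B=\frac{3P}\gamma\Big(2+\frac{12Pc_n(\kappa+2)}\gamma\Big),\qquad\lambda=\eta\Big(\frac\gamma{8B}\Big)^2.$$

*Step 1: Local bounds.* The left side of (8) equals $s_i^\top(z_l-z_i)-\|s_i\|^2$, which is at most $a_i\|z_l-z_i\|$. Hence

$$\gamma\sum_{m=i}^{l-1}a_m^2\le a_i^2+2a_i\|z_l-z_i\|\le3a_i\Lambda(i,l).\tag{12}$$

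Since $\Lambda(i,l)^2\le(l-i)\sum_{m=i}^{l-1}a_m^2$, it follows that

$$\Lambda(i,l)\le\frac{3(l-i)}\gamma a_i,\qquad\sum_{m=i}^{l-1}a_m^2\le\frac{9(l-i)}{\gamma^2}a_i^2.\tag{13}$$

*Step 2: Approximate self-contraction.* Let $i<j\le l$. For $i\le m<j$, inequality (8) gives

$$\|z_{m+1}-z_l\|^2-\|z_m-z_l\|^2=-2s_m^\top(z_l-z_{m+1})-\|s_m\|^2\le2a_m^2-2\gamma\sum_{p=m}^{l-1}a_p^2+2\lambda a_m\Lambda(i,l).$$

Sum over $m$. The first two terms on the right contribute at most

$$2\sum_{p=i}^{j-1}\big(1-\gamma(p-i+1)\big)a_p^2.$$

A coefficient in this sum is positive only when $p-i+1<1/\gamma$. By (13), the contribution is therefore at most $18a_i^2/\gamma^3$, and

$$\|z_j-z_l\|^2\le\|z_i-z_l\|^2+\kappa^2a_i^2+2\lambda\Lambda(i,j)\Lambda(i,l).\tag{14}$$

*Step 3: Induction.* We must show that $\Lambda(0,T)\le BR(0,T)$. This is clear for $T=1$. Assume it for all shorter sequences, and note that every string of consecutive points inherits the hypotheses.

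For $l\ge i+2$, apply the induction hypothesis to $z_{i+1},\dots,z_l$, and use $a_{i+1}\le6a_i/\gamma$ from (13). This gives

$$\Lambda(i,l)\le a_i+B\big(a_{i+1}+a_i+\|z_l-z_i\|\big)\le\frac{8B}\gamma R(i,l).$$

The resulting bound is trivial for $l=i+1$. By the choice of $\lambda$, (14) becomes

$$\|z_j-z_l\|^2\le\|z_i-z_l\|^2+\kappa^2a_i^2+2\eta R(i,j)R(i,l).\tag{15}$$

Also, (14) with $i=0$, $l=T$ and $\Lambda(0,j)\le\Lambda(0,T)$ yields

$$\max_j\|z_j-z_T\|\le(\kappa+2)R(0,T).\tag{16}$$

*Step 4: Mean width.* Call $l>i$ *remote from* $i$ if $\|z_l-z_i\|\ge\kappa a_i$. In that case $R(i,l)\le2\|z_l-z_i\|$. If $j<l$ are both remote from $i$, then (15) gives

$$2(z_j-z_i)^\top(z_l-z_i)\ge\|z_j-z_i\|^2-\kappa^2a_i^2-2\eta R(i,j)R(i,l)\ge-8\eta\|z_j-z_i\|\,\|z_l-z_i\|.$$

So the unit vectors $u_l=(z_l-z_i)/\|z_l-z_i\|$, for remote $l$, have pairwise inner products of at least $-4\eta$.

Suppose that some index is remote from $i$, and let $p$ be the point of least norm in the convex hull of the vectors $u_l$. By Carathéodory's theorem, $p$ is a convex combination of at most $n+1$ of them. Hence $\|p\|^2\ge1/(n+1)-4\eta=\beta^2$, where $\beta=(2n+2)^{-1/2}$. Minimality gives $p^\top u_l\ge\|p\|^2$, so the unit vector $u=p/\|p\|$ satisfies $u^\top u_l\ge\beta$. For every unit vector $v$ with $\|v+u\|\le\beta/2$ and every remote $l$, we obtain

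$$v^\top(z_i-z_l)\ge\tfrac\beta2\|z_l-z_i\|\ge\tfrac\beta2a_i.$$

Let $\nu$ be the uniform probability measure on the unit sphere, and set

$$W_i=\int\max_{i\le l\le T}v^\top(z_l-z_T)\,d\nu(v).$$

This sequence is nonincreasing, $W_T=0$, and $W_0\le(\kappa+2)R(0,T)$ by (16). Define $c_n$ by $1/c_n=(\beta/2)\,\nu\{v:\|v+u\|\le\beta/2\}$, which is positive and independent of $u$. If $i<i'\le T$ and every $l\ge i'$ is remote from $i$, the preceding estimate gives

$$a_i\le c_n(W_i-W_{i'}).\tag{17}$$

*Step 5: Blocks.* Partition $\{0,\dots,T-1\}$ into consecutive blocks. A block that starts at $i$ ends just before the first index $i'>i$ for which $i'=T$, or $i'=i+P$, or $a_{i'}\le a_i/2$. Call the block *full* if $i'=i+P$.

In a full block, all $P$ values $a_m$ exceed $a_i/2$. For $l\ge i'$, (12) gives $\gamma Pa_i^2/4\le a_i^2+2a_i\|z_l-z_i\|$, so $l$ is remote from $i$. Thus (17) applies to every full block.

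Let $b_1,b_2,\dots$ be the leading values $a_i$ of the successive blocks. Summing (17) shows that the leading values of the full blocks add up to at most $c_nW_0$. If block $t$ is not the last, then $b_{t+1}\le b_t/2$ when it is not full. When it is full, $b_{t+1}\le6Pb_t/\gamma$ by (13). Therefore

$$\sum_tb_t\le a_0+\frac12\sum_tb_t+\frac{6P}\gamma c_nW_0.$$

By (13), block $t$ contributes at most $3Pb_t/\gamma$ to $\Lambda(0,T)$. Hence

$$\Lambda(0,T)\le\frac{3P}\gamma\Big(2a_0+\frac{12P}\gamma c_nW_0\Big)\le BR(0,T),$$

which completes the induction. ∎

### Proof of Theorem 1

*Step 1: The limiting approximation.* Fix a sample path on which Proposition 1 holds. The sets $V_k\subseteq\Pi$ increase, so $V_k=V$ for all $k\ge k_0$. The set $V$ is random, but Proposition 1 covers all subsets of $\Pi$ at once. Put $\varphi=f^V$ and $F_k=F^V_k$.

Since $0\in V$, we have $0\le h^V\le h$ on $X$. This has three consequences on $X$.

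- $\varphi\le f$, and $|F_k-F_{k-1}|\le H/k$ for $k\ge2$.
- $f_k\le F_k$. For the new minorants this follows from $V_k\subseteq V$. For the rescaled ones it follows by induction from $h^V\ge0$.
- For $k\ge k_0$, (6) gives $f_k=F_k$ at $x^k$ and at $\hat x^{k-1}$, and hence at $\hat x^k$.

Write $s_k=x^k-\hat x^{k-1}$. Let $\ell$ be the convex combination of the affine pieces of $f_{k-1}$ whose weights are the multipliers of (5). The optimality conditions give $\ell(y)\ge f_{k-1}(x^k)-\rho_ks_k^\top(y-x^k)$ on $X$. We have $f_{k-1}\ge\ell$, and step 4 of the algorithm ensures that $f_k\ge\ell-H/k$ on $X$. Thus

$$\min\{f_{k-1}(y),\,f_k(y)+H/k\}\ge f_{k-1}(x^k)-\rho_ks_k^\top(y-x^k),\qquad y\in X.\tag{18}$$

Taking $y=\hat x^{k-1}$ shows that $\rho_k\|s_k\|^2\le\delta_k\le L\|s_k\|$. In particular, $\rho_k\|s_k\|\le L$ and $\delta_k\le L^2/\rho_-$.

*Step 2: Finite length.* Take $B$ and $\lambda$ from Proposition 2 with $n=n_1$ and $\gamma=r\rho_-/(2\rho_+)$. By (9) and Proposition 1, there is $k_1>k_0$ such that, for all $k\ge k_1$, we have $\tau_k>0$ and both $F_{k-1}-\varphi$ and $F_k-\varphi$ are $\lambda\sqrt{\rho_-\tau_k}$-Lipschitz on $X$.

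Suppose that the incumbent changes at $k\ge k_1$, and put $a=\sqrt{\delta_k/\rho_k}\ge\|s_k\|$. Because $\delta_k\ge\tau_k$, both Lipschitz constants are at most $\lambda\rho_ka$. Test (7) and the bound $\lambda\le r/2$ give

$$\varphi(\hat x^{k-1})-\varphi(x^k)\ge r\delta_k-\lambda\rho_ka^2\ge\frac r2\delta_k\ge\frac{r\rho_-}2a^2.\tag{19}$$

For $y\in X$, Step 1 gives $\rho_ks_k^\top(y-x^k)\ge F_{k-1}(\hat x^{k-1})-\delta_k-F_{k-1}(y)$. Therefore

$$s_k^\top(y-x^k)\ge\frac{\varphi(\hat x^{k-1})-\varphi(y)}{\rho_k}-a^2-\lambda a\|y-\hat x^{k-1}\|.\tag{20}$$

Now fix $k\ge k_1$. Let $z_0=\hat x^k$, let $z_1,\dots,z_T$ be the incumbents produced by the next $T$ changes, and let $a_0,\dots,a_{T-1}$ be the corresponding values of $a$. (If there is no further change, the remaining length is zero.) Inequality (20) with $y=z_l$, combined with (19), is condition (8). Hence

$$\Lambda:=\sum_{m<T}a_m\le B(a_0+\|z_T-z_0\|).$$

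Let $x^*$ be any minimizer of $\varphi$ on $X$, and put

$$R_0=\|z_0-x^*\|,\qquad Q=\max_m\|z_m-x^*\|,\qquad q=\Big(\sum_{m<T}a_m^2\Big)^{1/2}.$$

By (19), $q^2\le2(\varphi(z_0)-\varphi(x^*))/(r\rho_-)$. By (20) with $y=x^*$,

$$\|z_{m+1}-x^*\|^2\le\|z_m-x^*\|^2+2a_m^2+2\lambda a_mQ.$$

Summing gives $Q^2\le R_0^2+2q^2+2\lambda\Lambda Q$, and so $Q\le R_0+\sqrt2\,q+2\lambda\Lambda$. Since $2\lambda B\le1/2$,

$$\Lambda\le B(q+R_0+Q)\le B\big(2R_0+(1+\sqrt2)q\big)+\Lambda/2.$$

The resulting bound on $\Lambda$ does not depend on $T$. We conclude that

$$\sum_{j>k}\|\hat x^j-\hat x^{j-1}\|\le7B\left[\|\hat x^k-x^*\|+\sqrt{\frac{\varphi(\hat x^k)-\varphi(x^*)}{r\rho_-}}\,\right].\tag{21}$$

So the path has finite length, and $\hat x^k$ has a limit $x^\infty$.

*Step 3: The predicted decrease vanishes.* For $k>k_0$, Step 1 and (7) give

$$f_k(\hat x^k)\le F_k(\hat x^{k-1})\le f_{k-1}(\hat x^{k-1})+H/k.$$

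Together with (18), this yields

$$\delta_{k+1}\le f_k(\hat x^k)-\min_Xf_k\le\delta_k+\sqrt{\rho_+\delta_k}\operatorname{diam}X+2H/k.\tag{22}$$

Call iteration $k$ a *miss* if $\delta_k\ge\tau_k$ but the first inequality in (7) fails. At any other iteration, either $\delta_k<\tau_k$ or the incumbent changes. By (19), the values $\delta_k$ at incumbent changes are summable. Hence $\delta_k\to0$ along the iterations that are not misses, if there are infinitely many. By (22), $\delta_{k+1}\to0$ along the same iterations.

Put $w_k=\delta_k-\frac{\rho_k}2\|s_k\|^2$, so that $\delta_k/2\le w_k\le\delta_k$. At a miss $k>k_0$, write $\hat x=\hat x^k=\hat x^{k-1}$ and $t=\|x^{k+1}-x^k\|$. Since $\rho_{k+1}\ge\rho_k$,

$$w_{k+1}\le f_k(\hat x)-f_k(x^{k+1})-\frac{\rho_k}2\|x^{k+1}-\hat x\|^2,$$

where

$$\|x^{k+1}-\hat x\|^2=\|s_k\|^2+2s_k^\top(x^{k+1}-x^k)+t^2.$$

We bound $w_{k+1}$ in two ways. First, (18) at $y=x^{k+1}$ and the bound $f_k(\hat x)\le f_{k-1}(\hat x)+H/k$ give

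$$w_{k+1}\le w_k-\frac{\rho_-}2t^2+\frac{2H}k.\tag{23}$$

Second, a miss means that $f_k(\hat x)-f_k(x^k)\le r\delta_k$. Since $f_k$ is $L$-Lipschitz and $\rho_k\|s_k\|\le L$,

$$w_{k+1}\le r\delta_k-\frac{\rho_k}2\|s_k\|^2+2Lt\le rw_k+2Lt.\tag{24}$$

Use (24) if $t\le(1-r)w_k/(4L)$, and (23) otherwise. Because $w_k\le L^2/\rho_-$, both cases give

$$w_{k+1}\le w_k-c_0w_k^2+\frac{2H}k,\qquad c_0=\frac{\rho_-(1-r)^2}{32L^2}.$$

Fix $\varepsilon>0$. For all large $k$, whether or not $k$ is a miss, we now have

$$w_{k+1}\le\max\{\varepsilon,\ w_k-c_0\varepsilon^2/8\}.$$

(At a miss, consider $w_k\ge\varepsilon/2$ and $w_k<\varepsilon/2$ separately.) Hence $\limsup_kw_k\le\varepsilon$. It follows that $\delta_k\to0$, $s_k\to0$ and $x^k\to x^\infty$.

*Step 4: Optimality.* By Proposition 1, $f_k(\hat x^k)=F_k(\hat x^k)\to\varphi(x^\infty)$. By (22), $\min_Xf_k$ has the same limit. On the other hand, $\min_Xf_k\le\min_XF_k\to\min_X\varphi$. Therefore

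$$\varphi(x^\infty)=\min_X\varphi\le f^*.$$

It remains to compare $\varphi$ with $f$ at $x^\infty$. For a fixed nonempty $U\subseteq\Pi$, the variables

$$(h-h^U)(x^k,\omega^k)-(f-f^U)(x^k)$$

are bounded martingale differences, because $x^k$ is chosen before $\omega^k$ is drawn. Their averages tend to zero almost surely, simultaneously for the finitely many sets $U$. Take $U=V$. The first term is zero for every $k$, since $\pi_k\in V$. The second term converges to $(f-\varphi)(x^\infty)$.

Hence $f(x^\infty)=\varphi(x^\infty)\le f^*$. Thus $x^\infty\in X^*$ and $\min_X\varphi=f^*$, which completes the proof of (a) and (c).

Finally, $\varphi\le f$ and $\min_X\varphi=f^*$ imply that every point of $X^*$ minimizes $\varphi$. In (21), let $x^*$ be the point of $X^*$ nearest to $\hat x^k$, and use $\varphi(\hat x^k)\le f(\hat x^k)$. This proves (b) with $\Gamma=7B/\sqrt r$. ∎

### Proof of Theorem 2

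Formula (4) holds whether $V_0=\{0\}$ or $V_0=\emptyset$, because the zero vector is never a maximizer in (6) for this instance. Let $N_j=16^j$, and define

$$\mathcal G=\{j\ge2:\ k\tau_k\le2\alpha\log j\ \text{ for all }k\le2N_j\}.$$

*Step 1: The set $\mathcal G$ is large.* There are arbitrarily large $k^*$ with $k^*\tau_{k^*}\le\alpha\log\log k^*$. Let $j^*$ be the largest integer with $2N_{j^*}\le k^*$, so that $\log\log k^*=\log j^*+O(1)$. Since $k\tau_k$ is nondecreasing, $\mathcal G$ contains every integer in $[j^*/2,j^*]$ once $k^*$ is large. Hence $\sum_{j\in\mathcal G}1/j=\infty$.

*Step 2: Excursions of the random walk.* The increments $Y_j=S_{N_j}-S_{N_{j-1}}$ are independent, and $Y_j$ is a sum of $m_j=15N_j/16$ independent signs. Let $\Phi$ be the standard normal distribution function. For large $j$, the Berry–Esseen theorem gives

$$P\big(Y_j\ge\sqrt{m_j\log j}\big)\ge1-\Phi(\sqrt{\log j})-O(m_j^{-1/2})\ge1/j.$$

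By the second Borel–Cantelli lemma, this event almost surely occurs for infinitely many $j\in\mathcal G$. By the law of the iterated logarithm, $|S_{N_{j-1}}|\le\frac38\sqrt{N_j\log j}$ for all large $j$. Note that $\sqrt{15/16}-3/8>0.59$, and that the walk moves by one unit per step. For infinitely many $j\in\mathcal G$, with $N=N_j$, we therefore have

$$S_k\ge\tfrac12\sqrt{N\log j}\qquad\text{for all }N\le k\le N+\sqrt N.\tag{25}$$

*Step 3: The incumbent follows the excursions.* Take a large $j\in\mathcal G$ satisfying (25), and let $N<k\le N+\sqrt N$. Then $S_{k-1}/(k-1)\ge\frac14\sqrt{(\log j)/N}$, so

$$t_k\ge\frac{\sigma}{4\rho_+}\sqrt{\frac{\log j}N}.$$

If the projection in (4) is inactive, then

$$\delta_k=\frac{\sigma^2}{\rho_k}\Big(\frac{S_{k-1}}{k-1}\Big)^2\ge\frac{\sigma^2\log j}{16\rho_+N}\ge\frac{2\alpha\log j}N\ge\tau_k.$$

In the same case,

$$\frac{f_k(\hat x^{k-1})-f_k(x^k)}{\delta_k}=\frac{S_k/k}{S_{k-1}/(k-1)},$$

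which exceeds $r$ for large $j$ by (25). Both parts of (7) then hold, and the incumbent moves right by $t_k$.

If the projection were inactive at all $\sqrt N$ of these iterations, the incumbent would move right by at least $\sigma\sqrt{\log j}/(4\rho_+)$. For large $j$ this exceeds the length of $X$. So $\hat x^{k-1}+t_k>1$ at one of these iterations. Since $t_k\to0$ by the strong law of large numbers, $\limsup_k\hat x^k=1$.

The same argument applied to $-S_k$ gives $\liminf_k\hat x^k=-1$. The steps tend to zero, so every point of $[-1,1]$ is an accumulation point. If $\tau_k\equiv0$, then $\alpha$ may be taken arbitrarily small, and any $\sigma>0$ is allowed. ∎

### Proof of Theorem 3

By Theorem 1(a), each $\mathbf x^m(\epsilon)$ converges to a point of $X^*$. Since $X^*$ is convex, $\bar{\mathbf x}(\epsilon)$ converges to some $\bar{\mathbf x}\in X^*$. By Theorem 1(c),

$$\liminf_{\epsilon\to0}\min_X\bar F_\epsilon\ge f^*.$$

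In each replication we have $f_k\le F^V_k$, and $F^V_k$ converges uniformly to $f^V\le f$. Hence

$$\limsup_{\epsilon\to0}\bar F_\epsilon(\bar{\mathbf x}(\epsilon))\le f(\bar{\mathbf x})=f^*.$$

The definition (11) gives

$$\min_X\bar F_\epsilon\le\bar F_\epsilon(\mathbf x^c(\epsilon))\le\bar F_\epsilon(\mathbf x^c(\epsilon))+\frac{\rho_-}2\|\mathbf x^c(\epsilon)-\bar{\mathbf x}(\epsilon)\|^2\le\bar F_\epsilon(\bar{\mathbf x}(\epsilon)).$$

All four quantities therefore tend to $f^*$. In particular, $\bar F_\epsilon(\mathbf x^c(\epsilon))\to f^*$ and $\mathbf x^c(\epsilon)\to\bar{\mathbf x}$. ∎
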